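# Near-Minimax Regret of Direct Reinforcement Learning When Optimal Values Never Rise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and DeJong advocated greedy Q-learning with optimistic initial values and a constant learning rate. We determine how far any algorithm can improve on it when the optimal Q-values start below a given table and may fall over time, but never rise. Let the rewards lie in $[0,1]$, let $H=1/(1-\gamma)\ge2$, and let there be $K$ state-action pairs, with at least two states and two actions. Let $\Phi\le KH$ bound the total distance from the table to the final optimal values. Once the number of steps $T$ exceeds $H^4K^3/\Phi^2$ by a logarithmic factor, every learner has worst-case expected regret $\Omega((H\Phi)^{1/3}T^{2/3})$. Unmodified Q-learning, with a rate tuned to $\Phi$ and $T$, attains this up to a factor $\ln^{1/3}(HT)$. When $K$ is unrestricted, $\Phi\ge1$ and $T$ is large, the minimax rate is the same, but Q-learning at its best constant rate exceeds it by a factor $H^{2/3}$, up to logarithms. A quadratic term in the update removes that factor.

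## 1 Introduction

Indirect, or model-based, learners set the standard for statistical efficiency in reinforcement learning. On a fixed Markov decision problem (MDP), their regret grows like $\sqrt T$, with nearly the best dependence on size and horizon (Azar et al., 2017).

Direct learners can match them with the help of exploration bonuses and variance reduction (Zhang et al., 2020). Standard Q-learning, however, loses a factor of the horizon even when it receives samples from every state-action pair (Li et al., 2024).

Lim and DeJong (2005) argued for a much simpler direct learner. It starts with optimistic Q-values, keeps the learning rate constant and acts greedily. Their argument rests on *admissibility*: the estimates are unlikely to fall far below the optimal values. They did not prove a performance bound, and identified the removal of the initial errors as the missing step.

Admissibility is a one-sided property, and it survives any fall in the optimal values. We therefore study problems in which these values never rise. Their difficulty is measured by $\Phi$, the total error to be removed, whether it is present at the start or appears later. A fixed MDP with an admissible heuristic is a special case.

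Let $H=1/(1-\gamma)\ge2$, let $K$ be the number of state-action pairs, and let $L=\ln(HT)$. We obtain the following worst-case expected regrets, up to constants and a factor $L^{1/3}$. The learning rates are tuned to $\Phi$ and $T$.

| Problems | Best possible learner | Standard Q-learning, best constant rate |
|---|---|---|
| Given numbers (at least two) of states and actions, $\Phi\le KH$, $T\ge H^4K^3L/\Phi^2$ | $(H\Phi)^{1/3}T^{2/3}$ | $(H\Phi)^{1/3}T^{2/3}$ |
| Any finite size, $\Phi\ge1$, $T$ large in terms of $H$ and $\Phi$ | $(H\Phi)^{1/3}T^{2/3}$ | $H\Phi^{1/3}T^{2/3}$ |

In the first row, models, bonuses and decaying rates can gain at most a logarithmic factor over the Lim–DeJong learner. For example, suppose we know only that the optimal values never rise. Then $\Phi=KH$, and the rate is $(KH^2)^{1/3}T^{2/3}$ for all $T\ge KH^2L$. This optimality does depend on the values being allowed to fall, but an allowance of $H^2\sqrt{KL/T}$ per entry over the whole run is enough.

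The second row also holds if the MDP is required to be fixed. There the optimal rate is attained by adding a quadratic function of the temporal difference to the update. The resulting learner still stores one number per pair and keeps no counts.

## 2 Previous Work

In deterministic domains, Korf (1990) and Koenig and Simmons (1996) analyze greedy search with admissible estimates. Wasted moves are charged to the total error of the table. Our upper bounds use the same accounting, and our lower bounds show what noise adds to its cost.

In stochastic domains, Even-Dar and Mansour (2001) prove that greedy Q-learning converges to a near-optimal policy if the initial values are large enough. Singh et al. (2026) bound the regret of unmodified Q-learning under randomized exploration in a fixed MDP, with an exponent above $2/3$.

Strehl et al. (2009) give PAC bounds that improve with an admissible heuristic. The bound for their direct learner scales as the inverse fourth power of the accuracy. Golowich and Moitra (2022) obtain episodic regret $\tilde O(\sqrt{H^5T|\mathcal F|})$, where $\mathcal F$ is the set of pairs with misleading predictions. This set can be large even when $\Phi$ is small. Both works concern fixed MDPs, and neither determines the minimax dependence on total error and horizon.

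The exponent $2/3$ is familiar from drifting bandits (Besbes et al., 2014), including those whose means only decrease (Seznec et al., 2020). For episodic MDPs with a variation budget, Mao et al. (2021) use restarts, bonuses and variance reduction to come within a factor $H^{1/3}$ of their lower bound. Chen and Luo (2022) give near-matching bounds for shortest path problems with a model-based learner. Our class is incomparable with these two, since it restricts the direction in which values move but places no budget on the variation of the transitions. We know of no earlier result in which unmodified greedy Q-learning matches a lower bound for all algorithms in states, actions, horizon and time together.

We borrow several techniques. Task A below uses the two-state construction of Jaksch et al. (2010), redrawn in phases as in Mao et al. (2021). We add a falling reward to make the values monotone. Paying for variance with the square of the value is a form of the total-variance argument (Azar et al., 2013), used for approximate optimism by Lee and Oh (2025). Nonlinear functions of the temporal difference come from risk-sensitive learning (Mihatsch and Neuneier, 2002). Task C compounds the "sticking" described by Kaelbling (1990) along a chain.

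## 3 Admissibility and Regret of Q-Learning

Let $S$ and $A$ be finite sets of states and actions, and put $K=|S||A|$. Throughout, rewards lie in $[0,1]$, $\gamma\in[1/2,1)$, $H=1/(1-\gamma)$, $T\ge2$ and $L=\ln(HT)>1$. The letters $c$ and $C$ denote positive absolute constants.

An environment is a start state together with MDPs $M_0,\dots,M_{T-1}$ on $S$ and $A$, all fixed in advance. At step $t$ the learner takes action $a_t$ in state $s_t$, and $M_t$ generates $r_t$ and $s_{t+1}$. There are no resets. We write $Q_t^*$ and $V_t^*$ for the optimal discounted values of $M_t$, and set $M_T=M_{T-1}$.

**Definition 1.** *For $\Phi>0$, a $\Phi$-admissible problem is an environment together with a table $Q^0:S\times A\to[0,H]$ such that*

$$Q^0\ge Q_0^*\ge Q_1^*\ge\dots\ge Q_T^*\ \text{ entrywise},\qquad \sum_{s,a}(Q^0-Q_T^*)(s,a)\le\Phi .$$

A learner may know $S,A,\gamma,T,\Phi$ and $Q^0$. Its regret is

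$$R=E\sum_{t<T}g_t,\qquad g_t=V_t^*(s_t)-Q_t^*(s_t,a_t).$$

Let $\delta_t=\sum_{s,a}(Q_t^*-Q_{t+1}^*)(s,a)$. Then $0\le V_t^*-V_{t+1}^*\le\delta_t$ and $\sum_t\delta_t\le\Phi$. Since $Eg_t=E[V_t^*(s_t)-r_t-\gamma V_t^*(s_{t+1})]$, telescoping gives

$$-H-\Phi\ \le\ R-E\sum_{t<T}\big[(1-\gamma)V_t^*(s_t)-r_t\big]\ \le\ H. \tag{1}$$

Thus $R$ also measures lost reward, in the sense of Liu and Su (2020). In particular, $R\le T+H$ for every learner.

Our learners start from $Q^0$ and act greedily, breaking ties arbitrarily. With $V^t(s)=\max_aQ^t(s,a)$, they update only the executed pair:

$$d_t=r_t+\gamma V^t(s_{t+1})-Q^t(s_t,a_t),\qquad Q^{t+1}(s_t,a_t)=Q^t(s_t,a_t)+\alpha D_t .$$

The *standard rule* uses $D_t=d_t$. The *quadratic rule* uses $D_t=d_t+\lambda(d_t^2+H)$. In this section the parameters are

$$\alpha=\frac{\beta^2}{HL},\qquad \lambda=\frac{4\beta}{H},\qquad 0<\beta\le\frac1{100}.$$

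The standard rule keeps the table in $[0,H]$. The quadratic rule keeps it in $[0,2H]$, by the following induction. If the executed entry is $q$, then $-q\le d_t\le 2H-q-1$. Also $D_t=(1+\lambda d_t)d_t+\lambda H$, where $1+\lambda d_t\in[\frac12,\frac32]$ and $\lambda H\le\frac12$. Together with $D_t\ge d_t$, this gives $-q\le D_t\le\frac32(2H-q)$.

For both rules, therefore, an update lowers an entry by at most $2\alpha H$, and $D_t^2\le5(d_t^2+H)$.

Let $\mathcal H_t$ be the history up to and including $a_t$. Define

$$Y_t=r_t+\gamma V_t^*(s_{t+1}),\qquad \xi_t=Y_t-Q_t^*(s_t,a_t).$$

Then $E[\xi_t\mid\mathcal H_t]=0$ and $|\xi_t|\le H$. Since $Y_t$ is a convex combination of $Hr_t$ and $V_t^*(s_{t+1})$,

$$Y_t^2\le H+\gamma V_t^*(s_{t+1})^2. \tag{2}$$

We need admissibility throughout the run, with a failure probability that does not depend on $K$. The next lemma serves for both rules.

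**Lemma 1.** *Let $Q^0\ge W_0\ge\dots\ge W_T$ be fixed tables, and let $X_t=Q^t-W_t$. Suppose that whenever $X_t\ge-\lambda H$ in all entries and $X_t(s_t,a_t)<0$, we have*

$$D_t\ge k_t\xi_t+\lambda\xi_t^2$$

*for some $\mathcal H_t$-measurable $k_t\in[0,2]$. Then, with probability at least $1-(HT)^{-3}$, $X_t\ge-\lambda H$ in all entries for all $t\le T$.*

*Proof.* Put $\theta=\lambda/(4\alpha)$. At a step of the kind described, let $z=\lambda k_t/4$. Then $z^2\le\lambda^2/4$ and $|z\xi_t|\le\frac12$. Using $e^{y-y^2}\le1+y$ for $|y|\le\frac12$, we obtain

$$E[e^{-\theta\alpha D_t}\mid\mathcal H_t]\le E[e^{-z\xi_t-z^2\xi_t^2}\mid\mathcal H_t]\le1. \tag{3}$$

Let $\tau$ be the first time at which an entry of $X$ is below $-\lambda H$, or $T$ if there is no such time. An entry of $X$ can decrease only when its pair is executed.

Say that an excursion begins at step $t<\tau$ if the executed entry of $X$ passes from nonnegative to negative. Its new value is at least $-2\alpha H$. Follow this entry until it is nonnegative again or time $\tau$ is reached. By (3) and the monotonicity of $W_t$, the stopped process $e^{-\theta X}$ is a supermartingale. The excursion therefore ends below $-\lambda H$ with probability at most

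$$e^{-\theta(\lambda H-2\alpha H)}=e^{-4L+2\beta}\le2(HT)^{-4}.$$

Since $X_0\ge0$, the first violation must end an excursion. At most one excursion begins at each step, so a union bound over $t<T$ completes the proof. □

**Lemma 2.** *On a $\Phi$-admissible problem, with probability at least $1-(HT)^{-3}$, we have $Q^t\ge Q_t^*-\epsilon$ for all $t\le T$. Here $\epsilon=10\beta H$ for the standard rule and $\epsilon=4\beta$ for the quadratic rule.*

*Proof.* For the quadratic rule, take $W_t=Q_t^*$ and write $b=\lambda H=4\beta$. At a step of the kind described in Lemma 1, $d_t\ge\xi_t-b\ge-2H$. The function $d+\lambda d^2$ is increasing on $[-2H,\infty)$, so

$$D_t\ge\xi_t+\lambda(\xi_t-b)^2\ge(1-2\lambda b)\xi_t+\lambda\xi_t^2 .$$

Lemma 1 gives the claim.

For the standard rule, take $W_t=f(Q_t^*)$, where

$$f(z)=z+\lambda z^2-2\lambda H^2 .$$

On $[0,H]$, $f$ is increasing and $f(z)\le z$, so these tables are ordered as required. By (2),

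$$r_t+\gamma f(V_t^*(s_{t+1}))\ge f(Y_t)+\lambda H .$$

At a step of the kind described, $V^t\ge f(V_t^*)-\lambda H$ and $Q^t(s_t,a_t)<f(q)$, where $q=Q_t^*(s_t,a_t)$. Hence

$$d_t\ge f(Y_t)-f(q)=(1+2\lambda q)\xi_t+\lambda\xi_t^2 .$$

Lemma 1 now gives $Q^t\ge Q_t^*-2\lambda H^2-\lambda H\ge Q_t^*-10\beta H$. □

With a constant rate, the temporal differences sum to the net change of the table divided by $\alpha$. This turns admissibility into a regret bound.

**Proposition 1.** *Suppose $T\ge H^4K^3L/\Phi^2$. With $\beta=\min\{1/100,(H\Phi L/T)^{1/3}\}$, the standard rule satisfies*

$$R\le C\big((H\Phi L)^{1/3}T^{2/3}+H\big)$$

*on every $\Phi$-admissible problem with $K$ pairs.*

*Proof.* If $\beta=1/100$, use $R\le T+H$. Otherwise $\Phi/\alpha=\beta T$, and the condition on $T$ says that $\beta HK\le\Phi$. On the event of Lemma 2,

$$\sum_td_t=\frac1\alpha\sum_{s,a}(Q^T-Q^0)(s,a)\ge-\frac{\Phi+10\beta HK}{\alpha}\ge-11\beta T .$$

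Greediness gives $r_t=d_t+V^t(s_t)-\gamma V^t(s_{t+1})$. Also $V^t(s_{t+1})\le V^{t+1}(s_{t+1})+\alpha H$, and $\alpha H\le\beta$. On the same event, therefore,

$$\sum_tr_t\ge(1-\gamma)\sum_tV^t(s_t)-12\beta T-H\ge(1-\gamma)\sum_tV_t^*(s_t)-22\beta T-H .$$

The complementary event contributes at most 1 to the expectation in (1). Thus $R\le22\beta T+3H$. □

The condition on $T$ limits the total amount by which entries can lie below their optimal values. To handle tables of any size, we use a convex potential, which these entries cannot make negative.

**Lemma 3.** *For either rule, with $\epsilon$ as in Lemma 2, every $\Phi$-admissible problem has*

$$R\le9\Phi/\alpha+24\epsilon T+9H .$$

*Proof.* Define

$$\varphi(x)=\frac{x^2}{4H}+\psi(x),\qquad \psi(x)=\begin{cases}0,&x\le0,\\ x^2/(2\epsilon),&0\le x\le\epsilon,\\ x-\epsilon/2,&x\ge\epsilon.\end{cases}$$

All errors lie in $[-H,2H]$, where $0\le\varphi\le3H$ and $-\frac12\le\varphi'\le2$. The function $\varphi$ is $\frac1{2H}$-strongly convex. Since $\epsilon\le H$, its derivative is $\frac2\epsilon$-Lipschitz. Put

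$$x_t=(Q^t-Q_t^*)(s_t,a_t),\quad v_t=(V^t-V_t^*)(s_t),\quad y_t=(V^t-V_t^*)(s_{t+1}).$$

Then $x_t=v_t+g_t$ and $d_t=\xi_t+e_t$, where $e_t=\gamma y_t-x_t$.

Consider the nonnegative potential $\sum_{s,a}\varphi((Q^t-Q_t^*)(s,a))$. Its initial value and all increases caused by changes in $Q_t^*$ total at most $2\Phi$. Taylor's inequality for the updates therefore gives

$$0\le\frac{2\Phi}{\alpha}+\sum_t\Big[\varphi'(x_t)D_t+\frac{\alpha D_t^2}{\epsilon}\Big]. \tag{4}$$

The term $\varphi'(x_t)\xi_t$ has mean zero. By strong convexity and $\varphi(\gamma y)\le\varphi(y)$,

$$\varphi'(x_t)e_t\le\varphi(y_t)-\varphi(x_t)-\frac{e_t^2}{4H}.$$

Since $|y_t-v_{t+1}|\le\alpha|D_t|+\delta_t$, we also have

$$\varphi(y_t)\le\varphi(v_{t+1})+2\alpha|D_t|+2\delta_t\le\varphi(v_{t+1})+\epsilon+\frac{\alpha D_t^2}{\epsilon}+2\delta_t .$$

Next we compare $\varphi(x_t)$ with $\varphi(v_t)$. On $[-\epsilon,\infty)$ the function $\psi(x)-x$ stays in $[-\epsilon/2,\epsilon]$. If $x_t\ge v_t\ge-\epsilon$, then also $x_t^2-v_t^2\ge-\epsilon^2$. So on the event of Lemma 2,

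$$\varphi(x_t)-\varphi(v_t)\ge g_t-2\epsilon .$$

Off that event, the difference is at least $-g_t/2\ge g_t-2H$. It follows that

$$E\sum_t[\varphi(v_{t+1})-\varphi(x_t)]\le-R+2\epsilon T+4H .$$

Substituting these estimates and $D_t^2\le5(d_t^2+H)$ into (4) yields

$$R\le\frac{2\Phi}\alpha+2\Phi+4H+3\epsilon T+E\sum_t\Big[\mu(d_t^2+H)-\frac{e_t^2}{4H}\Big]. \tag{5}$$

Here $\mu=10\alpha/\epsilon$ for the standard rule and $\mu=10\alpha/\epsilon+2\lambda$ for the quadratic rule. In both cases $\mu H\le11\beta\le\min\{\frac18,3\epsilon\}$. As $d_t^2\le2\xi_t^2+2e_t^2$, each bracket in (5) is at most $\mu(2\xi_t^2+H)$.

It remains to bound the noise. Use (2) together with

$$Q_t^*(s_t,a_t)^2\ge V_t^*(s_t)^2-2Hg_t,\qquad (V_t^*)^2\le(V_{t+1}^*)^2+2H\delta_t .$$

Telescoping gives

$$E\sum_t\xi_t^2=E\sum_t\big[Y_t^2-Q_t^*(s_t,a_t)^2\big]\le HT+H^2+2H\Phi+2HR .$$

The last term of (5) is thus at most $9\epsilon T+H/4+\Phi/2+R/2$. Rearranging proves the lemma. □

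**Proposition 2.** *The following hold on every $\Phi$-admissible problem, whatever its size.*

*(a) The quadratic rule with $\beta=\min\{1/100,(H\Phi L/T)^{1/3}\}$ has $R\le C\big((H\Phi L)^{1/3}T^{2/3}+H\big)$.*

*(b) The standard rule with $\beta=\min\{1/100,(\Phi L/T)^{1/3}\}$ has $R\le C\big(H(\Phi L)^{1/3}T^{2/3}+H\big)$.*

*Proof.* If $\beta=1/100$, use $R\le T+H$. Otherwise $\Phi/\alpha$ equals $\beta T$ in (a) and $\beta HT$ in (b), and Lemma 3 applies. □

## 4 Lower Bounds

We now show that all three upper bounds are tight up to $L^{1/3}$, in the ranges given in the introduction. The first task applies to every learner.

Task A has $N=|S|-1$ *waiting* states and one *paying* state $z$. Each waiting state has one hidden action. Let $p=1/(2H)$ and $0<\eta\le1/(40H)$.

- In a waiting state, every action gives reward $\rho$. The hidden action leads to $z$ with probability $p+\eta$, and each other action does so with probability $p$. Otherwise the next state is a uniformly random waiting state.
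- In $z$, every action gives reward $\rho+\frac12$. With probability $1/H$ the next state is a uniformly random waiting state, and otherwise it is $z$.

All waiting states have the same optimal value, which does not depend on the choice of hidden actions. By the Bellman equations, $V^*(z)$ exceeds it by

$$B=\frac{1/2}{1-\gamma+\gamma(1/H+p+\eta)}\in\Big[\frac H6,\frac H2\Big].$$

Missing the hidden action costs $\Delta=\gamma\eta B\in[\eta H/12,\eta H/2]$.

Every optimal Q-value lies in $[V^*(s)-\Delta,V^*(s)]$. Lowering $\rho$ by $\Delta/H$ lowers $V^*$ by exactly $\Delta$. We may therefore redraw all hidden actions at the same moment without raising any optimal Q-value.

**Proposition 3.** *Let $|S|,|A|\ge2$, $\Phi\le KH$ and $T\ge\max\{H\Phi,HK^3/\Phi^2\}$. For every learner, possibly randomized, there is a $\Phi$-admissible problem on $S$ and $A$ with*

$$R\ge c\,(H\Phi)^{1/3}T^{2/3}.$$

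*If the size is unrestricted and $T\ge\max\{H\Phi,64H/\Phi^2\}$, the same bound holds with a fixed MDP.*

*Proof.* Put $\omega=(H\Phi/T)^{1/3}$. The conditions on $T$ say that $\omega\le\min\{1,\Phi/K\}$. Set

$$\eta=\frac{\omega}{40H},\qquad m=\Big\lfloor\frac{\Phi}{K\omega}\Big\rfloor,\qquad n=\Big\lfloor\frac Tm\Big\rfloor .$$

Then $\omega/480\le\Delta\le\omega/80$ and $KH/\omega^2\le T/m\le2KH/\omega^2$. In particular, $n\ge\max\{3H,N\}$ and $mn\ge T/2$.

Run Task A for $m$ phases of $n$ steps, keeping the last MDP for any remaining steps. In phase $j$, use $\rho=\frac12-(j-1)\Delta/H$ and fresh independent uniform hidden actions. The rewards lie in $[0,1]$ because $m\Delta\le\Phi/(80K)\le H/80$.

Let $Q^0(s,a)$ be the optimal value of $s$ in the first phase. This table reveals nothing about the hidden actions. The total error is at most $Km\Delta\le\Phi$, so the problem is $\Phi$-admissible.

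Fix a phase and a waiting state $i$. Condition on the history before the phase and on the hidden actions of the other states. Let $P_a$ be the law of the phase when $a$ is hidden at $i$. Let $P_0$ be its law when all actions at $i$ have success probability $p$.

Under $P_0$, the expected number of visits to $i$ is at most $1+n/N\le2n/N$. Each execution of $(i,a)$ contributes at most $\eta^2/((p+\eta)(1-p-\eta))\le4H\eta^2$ to $\mathrm{KL}(P_0\|P_a)$. By the chain rule and $N|A|\ge K/2$,

$$\frac1{|A|}\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{8H\eta^2n}{N|A|}\le\frac{32H^2\eta^2}{\omega^2}=\frac1{50}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_a$ is at most $1/10$.

Number the steps of the phase from 0, and let $w_k=P_0(s_k\ne z)$. Then $w_{k+1}\ge1/H+(1-2/H)w_k$. Hence $w_k\ge(1-e^{-2})/2>2/5$ for $k\ge H$.

Fix $k$ with $H\le k<n$. Define $G_a\in[0,1]$ to be zero if $s_k=z$. Otherwise let $G_a$ be the probability that the learner, given the preceding steps, would avoid $a$ if $s_k$ were $i$. The average of $E_0G_a$ over $a$ is $(1-1/|A|)w_k\ge1/5$. So the average of $E_aG_a$ is at least $1/10$.

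Given the preceding steps and $s_k\ne z$, the state $s_k$ is uniform on the waiting states. Therefore

$$P_a(s_k=i,\ a_k\ne a)=E_aG_a/N .$$

Averaging over the conditioning and summing over $i$, the learner misses a hidden action at step $k$ with probability at least $1/10$. At least half the steps of a phase have $k\ge H$. The regret averaged over the hidden actions is thus at least

$$\frac{mn\Delta}{20}\ge\frac{\omega T}{19200},$$

and some fixed choice of hidden actions gives at least this much.

For the last statement, $\Phi/\omega\ge4$. Take $|A|=2$ and $|S|=\lfloor\Phi/(2\omega)\rfloor$. Then $K\omega\le\Phi<2K\omega\le KH$, so the construction applies with $m=1$. □

When $\Phi\le KH$, the condition on $T$ in Proposition 1 implies the one in Proposition 3. Moreover $\omega T\ge H$ in both parts of Proposition 3, so the additive $H$ in the upper bounds is absorbed. This proves the first row of the table and, with Proposition 2(a), the minimax rate in the second.

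For $\Phi=KH$, the proof works equally well with $Q^0\equiv H$.

### 4.1 Larger Problems

It remains to show that the standard rule really loses the extra factor in Proposition 2(b). Small rates remove the initial error too slowly. Larger rates damage a table that starts out exact.

Task B has a single state. One action gives reward $\frac12$ and starts at its exact value $H/2$. Another $\lfloor\Phi\rfloor$ actions give reward 0 and start at $(H+1)/2$, so each has error 1.

A greedy update lowers the entry of one of these bad actions by at most $\alpha$. Each of them must therefore be executed at least $1/(2\alpha)$ times before the good action can be greedy. Each execution costs $\frac12$. For $\Phi\ge1$ this gives

$$R\ge\min\Big\{\frac T2,\ \frac{\Phi}{8\alpha}\Big\}. \tag{6}$$

Task C has chain states $0,\dots,m$ and starts at $m$. It also has three kinds of *corridor*, each a deterministic path leading back to $m$ on which both actions have the same effect.

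A short corridor has one state, with reward $\frac12$. High and low corridors have $\lceil H\rceil$ states each, with respective rewards

$$\frac12\pm\frac1{4(1-\gamma^{\lceil H\rceil})}\in[0,1].$$

There are $2T^2$ copies of each kind, and every entry into a corridor selects a copy uniformly at random. Let $p=1/(2m)$ and $0<\Delta\le1/(2m)$. The two actions in chain state $j\ge1$ are as follows.

- *Stop* gives reward $\frac12-j\Delta$ and enters a short corridor.
- *Go* gives reward $\frac12$. It moves to $j-1$ with probability $1-p$, and enters a high or a low corridor with probability $p/2$ each.

In state 0, both actions give reward $\frac12$ and enter a short corridor.

The Bellman equations give $V^*=H/2$ on the chain and in the short corridors. The entrances of high and low corridors have value $H/2\pm H/4$. Thus *go* is optimal, and $Q^*(j,\text{stop})=H/2-j\Delta$.

**Lemma 4.** *Let $\alpha\in(0,1]$, and put*

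$$\Gamma=\frac{\min\{1,\sqrt{\alpha H^3}\}}{4000},\qquad n=\Big\lceil\frac1\alpha\ln\frac{H^2}{\Gamma}\Big\rceil .$$

*If $T\ge1280H^2n$, there is an instance of Task C on which the standard rule with rate $\alpha$, started from $Q^0=Q^*$, has $R\ge\Gamma T/16$.*

*Proof.* Take $m=\lfloor\min\{H/2,1/\alpha\}\rfloor$ and $\Delta\in[\Gamma/(2m),\Gamma/m]$.

With probability at least $3/4$, no corridor copy is selected twice in $T$ steps. In that case every corridor entrance still has its exact value when an update reads it. We analyze the process in which entrances always have their exact values, and subtract the failure probability at the end. In this process the entries for *stop* never change.

We first exclude ties. For a fixed finite trajectory, induction on $j$ shows that $Q^t(j,\text{go})$ is a $(j-1)$-Lipschitz function of $\Delta$. So it equals $H/2-j\Delta$ for at most one value of $\Delta$. Choose $\Delta$ outside these countably many values.

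Call a state $j\ge1$ *closed* if $Q^t(j,\text{go})<H/2-j\Delta$, and regard state 0 as closed. A closed state stays closed and has $V^t(j)=H/2-j\Delta$.

Divide the run into passes from $m$ back to $m$. Each lasts at most $2H$ steps. Consider the passes that begin with $j-1$ as the highest closed state. Each executes $(j,\text{go})$ with conditional probability at least $(1-p)^m\ge\frac12$. During these passes, let

$$Z=Q^t(j,\text{go})-H/2+\gamma(j-1)\Delta .$$

We have $Z\le H$, and $Z<-2\Delta$ implies that $j$ is closed. The successive update targets for $Z$ are independent. They equal 0 with probability $1-p$, and $\gamma(j-1)\Delta\pm\gamma H/4$ with probability $p/2$ each.

Draw these targets in advance and group them in blocks of $n$. Since $(1-\alpha)^nH\le\Gamma/H\le\Delta$, at the end of a block

$$Z\le\Delta+U+U',\qquad U=\frac{\gamma H}4\sum_{i=1}^nw_i\zeta_i,\qquad U'=m\Delta\sum_{i=1}^nw_i|\zeta_i| .$$

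Here $w_i=\alpha(1-\alpha)^{n-i}$, and the $\zeta_i\in\{0,\pm1\}$ are independent and symmetric, with $P(\zeta_i\ne0)=p$.

We have $\sum w_i^2\ge\alpha/4$ and $\min\{\alpha H/4,\frac12\}\le\alpha m\le1$. Consequently,

$$EU^2\ge\frac{\alpha H^2}{512m}\ge\frac{\min\{1,\alpha H^3\}}{2048m^2}\ge(86\Delta)^2,\qquad \frac{EU^4}{(EU^2)^2}\le3+\frac{\alpha^2}{p\sum w_i^2}\le11 .$$

By symmetry and the Paley–Zygmund inequality applied to $U^2$,

$$P(U\le-43\Delta)\ge\frac12\cdot\frac9{16}\cdot\frac1{11}>\frac1{40}.$$

Also $EU'\le\Delta/2$, so $P(U'\ge40\Delta)\le1/80$. Thus each block, independently and with probability at least $1/80$, forces $j$ to be closed by its end.

The expected number of executions of $(j,\text{go})$ in the passes considered is therefore at most $80n$. The expected number of these passes is at most $160n$. Summing over $j$, the expected time until a pass begins with $m$ closed is at most $320mHn\le160H^2n$. By Markov's inequality, this happens by time $T/2$ with probability at least $3/4$.

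From then on the learner chooses *stop* at $m$ on every second step, each time at cost $m\Delta\ge\Gamma/2$. Allowing for repeated corridor copies, the actual process loses at least $\Gamma T/8$ with probability at least $\frac12$. □

**Proposition 4.** *Let $\Phi\ge1$ and $T\ge\max\{H^3\Phi,\ CH^9L^3/\Phi^2\}$, with $C$ sufficiently large. For every constant rate $\alpha\in(0,1]$, there is a $\Phi$-admissible problem with a fixed MDP on which the standard rule has*

$$R\ge c\,H\Phi^{1/3}T^{2/3}.$$

*Proof.* Put $x=H(\Phi/T)^{1/3}\le1$ and $\alpha_0=x^2/H^3$, so that $\Phi/\alpha_0=xT$. If $\alpha\le\alpha_0$, then (6) gives $R\ge xT/8$.

If $\alpha>\alpha_0$, then in Lemma 4 we have $\Gamma\ge x/4000$ and

$$n\le\lceil\alpha_0^{-1}\ln(4000HT)\rceil\le11LH(T/\Phi)^{2/3}.$$

The assumed bound on $T$ ensures that $T\ge1280H^2n$. Hence $R\ge xT/64000$. □

With Proposition 2(b), this completes the second row of the table.

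## 5 Conclusion

We have measured how far the Lim–DeJong learner can be improved on problems whose optimal values never rise. For a table of given size and a long enough run, no algorithm improves its worst-case regret by more than $O(\ln^{1/3}(HT))$. For tables of unrestricted size, with $\Phi\ge1$ and $T$ large, the possible improvement is $H^{2/3}$ up to logarithms, and the quadratic rule achieves it.

Three questions remain. We do not know whether the logarithmic factor is necessary. Our learning rates require $\Phi$ and $T$ in advance, and we do not know the cost of adapting to them. Finally, our monotonicity condition concerns values: in Task A, some success probabilities improve while the rewards fall. If the rewards and transitions must themselves deteriorate, the best dependence on $H$ may be smaller.
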